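# Worst-case accuracy of degree-correlation targeting in directed binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null models that retain the degree-degree correlations of a directed network can be generated by edge swapping towards a tailored ensemble, whose link weights are given by a closed formula. We determine the worst-case accuracy of this formula. For every directed graph without self-interactions, with $L$ links and largest degree $K$, the ensemble tailored to its unsmoothed correlation kernel reproduces that kernel on average to within $O((K/L)^{1/6})$ in total variation. We construct sparse networks that attain this order throughout the range $L^{1/4}\le K\le L$. In that range the same lower bound holds for every formula that computes each weight from the degree sequence and the matching kernel entry, provided it keeps absent link types absent and gives the observed network nonzero probability.

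## I. Introduction

A network null model can go wrong in two places. The algorithm may fail to sample the intended measure, or the measure may lack the properties for which it was chosen.

Roberts and Coolen [1] addressed the first problem for directed graphs. Extending [2,3], they found edge-swap acceptance probabilities that obey detailed balance for any measure on the graphs with given in- and out-degrees. For the uniform measure on binary matrices, swap chains are now also known to mix rapidly [4]. The main non-uniform application in [1] is a tailored ensemble, presented as the maximum entropy measure whose average degree-degree correlations equal a prescribed kernel. Its weights come from saddle-point calculations [5,6], in which the network size diverges while the degree statistics stay fixed. Those calculations give no error estimate for a particular network, which may have hubs and many rare degree values.

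There are reasons to expect an error. Hubs induce degree correlations of their own [7]. In the Rasch model with few items, fitting independent entries and conditioning on row sums lead to different parameters [8]. The closest rigorous tools compare a matrix with fixed margins to one with independent entries; see Barvinok [9], Gurvits [10] and the recent papers [11,12]. Such comparisons lose an amount of order $N$ or more in the logarithm of a probability, where $N$ is the number of nodes. Used directly, they give no vanishing error at bounded mean degree. We know of no earlier sharp bound for the tailored ensemble, or lower bound for alternative weights.

In this paper we show that the error is at most of order $(K/L)^{1/6}$, where $K$ is the largest degree and $L$ the number of links. Targeting is thus asymptotically correct whenever no node carries a finite fraction of the links, far beyond the structural cutoff $K\sim\sqrt L$. A network with a single hub shows that some such condition is needed. We then construct networks on which the order $(K/L)^{1/6}$ is attained, for $K\ge L^{1/4}$. They defeat every entry-by-entry correction of the weights, in the sense of section V A. All results concern the target measure, and so apply even to a perfect sampler.

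## II. The tailored ensemble and its entropy

### A. Definitions

A graph is a binary $N\times N$ matrix $\mathbf c$ with zero diagonal, where $c_{ij}=1$ denotes a link from $j$ to $i$. The observed graph $\mathbf c^\star$ has $L\ge1$ links, and its largest in- or out-degree is $K$. Isolated nodes play no role and are discarded. We write $\Omega$ for the set of graphs with the degrees of $\mathbf c^\star$.

A *class* $\alpha$ consists of the $N_\alpha$ nodes with a given pair $(k^{\rm in},k^{\rm out})$. The *block* $(\alpha,\beta)$ consists of the pairs $i\ne j$ with $i\in\alpha$ and $j\in\beta$. The correlation kernel and its target value are

$$W_{\alpha\beta}(\mathbf c)=\frac1L\sum_{i\in\alpha,\,j\in\beta}c_{ij},\qquad W^\star=W(\mathbf c^\star).$$

In this notation the ensemble of [1] is

$$\mu(\mathbf c)=\frac1Z\prod_{i\ne j}p_{ij}^{c_{ij}}(1-p_{ij})^{1-c_{ij}},\qquad \mathbf c\in\Omega, \tag{1}$$

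$$p_{ij}=\frac{LW^\star_{\alpha\beta}}{N_\alpha N_\beta}\qquad(i\in\alpha,\ j\in\beta). \tag{2}$$

The *targeting error* of a measure $\nu$ on $\Omega$ is the total variation distance

$$\varepsilon(\nu)=\frac12\sum_{\alpha\beta}\big|\langle W_{\alpha\beta}\rangle_\nu-W^\star_{\alpha\beta}\big|.$$

Below, $C$ denotes absolute constants, and $\asymp$ denotes equality up to absolute constant factors.

### B. Outline of the general theory

Split each node into an in-*port* and an out-*port*. Each possible link is then a *slot* $e$ joining two ports. We allow any simple bipartite graph of ports and slots, with integer degrees $k_v\ge0$, and in this subsection let $\Omega$ be the set of binary vectors with $\sum_{e\ni v}c_e=k_v$ for all $v$. A vector $r$ with entries in $[0,1]$ and these same sums is called *feasible*.

Let $h(x)=-x\log x-(1-x)\log(1-x)$, and define

$$\psi(k)=\log\frac{k!\,e^k}{k^k},\qquad \chi_v(r)=\frac12\log\Big[1+\sum_{e\ni v}r_e(1-r_e)\Big].$$

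Note that $0\le\psi(k)\le k$. We need two estimates, which are proved in the appendix. First, for every feasible $r$ and all weights $w_e>0$,

$$\log\sum_{\mathbf c\in\Omega}\prod_e w_e^{c_e}\ \ge\ \sum_e\big[r_e\log w_e+h(r_e)\big]-\sum_v\min\{\psi(k_v),\,\chi_v(r)+2\}. \tag{3}$$

Second, let $\nu$ be any measure on $\Omega$, with Shannon entropy $H(\nu)$ and marginals $q_e=\langle c_e\rangle_\nu$. Let $\mathcal D$ be a set of *dilute* ports, each equipped with a number $\delta_v\le\frac14$ such that $q_e\le\delta_v$ for all $e\ni v$. Then

$$H(\nu)\le\sum_e h(q_e)-\sum_{v\in\mathcal D}\big[\psi(k_v)-8\delta_v^{2/5}\big]-\sum_{v\notin\mathcal D}\big[\chi_v(q)-4\big]. \tag{4}$$

At a dilute port the same term $\psi(k_v)$ appears in both estimates. Its cancellation is what allows us to treat sparse networks.

We write

$$D(q\|p)=\sum_e\Big[q_e\log\frac{q_e}{p_e}+(1-q_e)\log\frac{1-q_e}{1-p_e}\Big],$$

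and $D_v$ for the same sum restricted to $e\ni v$, so that $\sum_vD_v=2D$. Put $q_e=\sin^2\phi$ and $p_e=\sin^2\phi'$, with angles in $[0,\pi/2]$. By Jensen's inequality the summand is at least $-2\log\cos(\phi-\phi')$. This in turn is at least

$$2-2\cos(\phi-\phi')\ge(\sqrt{q_e}-\sqrt{p_e})^2,$$

and also at least

$$\sin^2(\phi-\phi')\ge\big(\sqrt{q_e(1-q_e)}-\sqrt{p_e(1-p_e)}\big)^2.$$

Apply Cauchy–Schwarz to the first bound. To the second apply the triangle inequality, and note that $\frac12\log(1+x^2)$ has slope at most $\frac12$. This gives

$$\sum_e|q_e-p_e|\le\Big[2D(q\|p)\sum_e(q_e+p_e)\Big]^{1/2},\qquad |\chi_v(q)-\chi_v(p)|\le\tfrac12\sqrt{D_v(q\|p)}. \tag{5}$$

## III. Bounds on the targeting error

### A. A bound in terms of class sizes

We first bound the error in terms of

$$\Lambda=\sum_\alpha N_\alpha\min\{1,K/N_\alpha\}^{2/5}.$$

Let $r_e$ be the link density of $\mathbf c^\star$ in the block containing $e$. This vector is feasible, being the average of $\mathbf c^\star$ over relabellings within classes. It equals $p$ except in the diagonal blocks, where $p_e=r_e(1-1/N_\alpha)$.

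In a diagonal block, each of the $N_\alpha(N_\alpha-1)$ slots contributes at most $r_e\log(r_e/p_e)\le r_e/(N_\alpha-1)$ to $D(r\|p)$. Also $r_e\le\min\{1,K/(N_\alpha-1)\}$. Hence

$$D(r\|p)\le2\sum_\alpha\min\{N_\alpha,K\}\le2\Lambda. \tag{6}$$

Taking $w_e=p_e/(1-p_e)$ in (3) gives

$$\log Z\ge-D(r\|p)-\sum_v\min\{\psi(k_v),\chi_v(r)+2\}, \tag{7}$$

and values $p_e\in\{0,1\}$ are covered by continuity.

Now let $\nu$ be any *symmetric* measure on $\Omega$, meaning one that is invariant under relabellings within classes. Assume that its relative entropy $\mathrm{KL}(\nu\|\mu)$ is finite. Its marginals $q$ are constant on blocks. Any port has at least $N_\alpha-1$ slots leading to class $\alpha$, and degree at most $K$. So if $N_\alpha\ge8K$, every slot at a port of class $\alpha$ has $q_e\le2K/N_\alpha$. We declare these ports dilute, with $\delta_v=2K/N_\alpha$.

From (1) we have

$$\mathrm{KL}(\nu\|\mu)=\sum_eh(q_e)-H(\nu)+D(q\|p)+\log Z.$$

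Inserting (4) and (7) gives

$$\mathrm{KL}(\nu\|\mu)\ge D(q\|p)-D(r\|p)-8\sum_{v\in\mathcal D}\delta_v^{2/5}-\sum_{v\notin\mathcal D}\big[6+\chi_v(r)-\chi_v(q)\big].$$

By (5) and $\sqrt x\le(x+1)/2$,

$$\chi_v(r)-\chi_v(q)\le\tfrac14D_v(r\|p)+\tfrac14D_v(q\|p)+\tfrac12.$$

Summation over $v$ uses up at most half of the term $D(q\|p)$. Both $\sum_{v\in\mathcal D}\delta_v^{2/5}$ and the number of non-dilute ports are at most $C\Lambda$. With (6) we obtain

$$D(q\|p)\le2\,\mathrm{KL}(\nu\|\mu)+C\Lambda.$$

Finally, $\varepsilon(\nu)\le(2L)^{-1}\sum_e(|q_e-p_e|+|r_e-p_e|)$, and each of $p,q,r$ has sum at most $L$. So (5) yields

$$\varepsilon(\nu)\le C\sqrt{\Lambda/L}+\sqrt{2\,\mathrm{KL}(\nu\|\mu)/L}. \tag{8}$$

### B. Identification of networks for which targeting is reliable

Write $|\alpha|=k^{\rm in}+k^{\rm out}$, so that $\sum_\alpha N_\alpha|\alpha|=2L$, and let $d\ge1$. The classes with $|\alpha|>d$ contribute at most $2L/d$ to $\Lambda$. At most $j+1$ classes have $|\alpha|=j$, so $\sum_{|\alpha|\le d}|\alpha|^{-3/2}\le4\sqrt d$. By Hölder's inequality the remaining classes contribute at most

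$$K^{2/5}\sum_{|\alpha|\le d}N_\alpha^{3/5}\le K^{2/5}(2L)^{3/5}(4\sqrt d)^{2/5}\le3L\,(K/L)^{2/5}d^{1/5}.$$

The choice $d=(L/K)^{1/3}$ gives $\Lambda\le5L(K/L)^{1/3}$. The choice $d=2K$ leaves no class with $|\alpha|>d$, and gives $\Lambda\le4L(K/L)^{1/3}(K^4/L)^{1/15}$. Combination with (8) proves our upper bound.

**Result 1.** *For every observed graph, the ensemble (1,2) obeys*

$$\varepsilon(\mu)\le C\,(K/L)^{1/6}\,\min\{1,K^4/L\}^{1/30}. \tag{9}$$

*For any other symmetric measure $\nu$ on $\Omega$, the same bound holds with the extra term $\sqrt{2\,\mathrm{KL}(\nu\|\mu)/L}$.*

The extra term has two uses.

1. *Individual samples.* Fix numbers $f_{\alpha\beta}\in[0,1]$ and $t>0$, and let $E$ be the event
$$\sum_{\alpha\beta} f_{\alpha\beta}\big[W_{\alpha\beta}(\mathbf c)-W^\star_{\alpha\beta}\big]\ge C(K/L)^{1/6}+t.$$
If $\mu(E)>0$, then $\nu=\mu(\cdot|E)$ is symmetric and has relative entropy $-\log\mu(E)$. Hence $\mu(E)\le e^{-Lt^2/2}$.

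2. *Neglecting the mobility.* Let $n(\mathbf c)$ be the number of square and triangle swaps available in $\mathbf c$. If the mobility ratio is omitted from the acceptance probabilities of [1], detailed balance holds for $\nu\propto n\mu$. When $|\Omega|>1$ we have $1\le n(\mathbf c)\le L^2$, the lower bound by [3]. Thus $\mathrm{KL}(\nu\|\mu)\le2\log L$, and this biased measure also has error $O((K/L)^{1/6})$.

## IV. A simple example with one hub

Let $n$ be even. Take one hub with degrees $(0,n)$, $2n$ leaves with degrees $(0,1)$, and two classes of $n$ nodes each, with degrees $(1,0)$ and $(2,0)$. In $\mathbf c^\star$ the hub links to half of each class.

Formula (2) gives $p=\frac12$ on both hub blocks, and $p=1/(4n)$ and $3/(4n)$ on the leaf blocks. If the hub sends $x$ links to the first class, then $x$ nodes of the second class receive two leaves. There are $\binom nx^2(2n)!\,2^{-x}$ such graphs, so

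$$\mu(x)\propto\binom nx^2\Big[\frac{3(4n-1)}{2(4n-3)}\Big]^x.$$

By Stirling's formula, $x/n$ concentrates at the maximum of $2h(z)+z\log\frac32$, which is at $z=3-\sqrt6$. The ensemble therefore turns the observed 50:50 split of the hub's links into about 55:45, and $\varepsilon(\mu)\to(5-2\sqrt6)/3>0$. This is a network version of the effect in [8].

## V. Networks on which the bound is attained

### A. Entrywise rules

One might hope to remove the error by correcting (2). An *entrywise rule* replaces (2) by

$$p_{ij}=f_{\alpha\beta}(W^\star_{\alpha\beta})\in[0,1],$$

where the functions $f_{\alpha\beta}$ may depend arbitrarily on $\alpha$, $\beta$ and the entire degree sequence. We require only that $f_{\alpha\beta}(0)=0$, and that the observed graph always receives nonzero weight in (1). Formula (2) is such a rule. So is the large-$N$ approximation in [1], which amounts to replacing $p$ by $p/(1+p)$.

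Informally, our construction works as follows. Many small 'pumps' each misplace about $K$ links. The degree constraints force their combined displacement through a long 'channel', where it is counted again in every layer. Each pump can be wired in two ways that differ in entropy, but whose relevant kernel entries are the same.

### B. Pump-and-channel networks

Let $M\ge2$ be an integer constant, to be fixed later. Choose an odd $\ell\ge5$ and an integer $F\ge4\ell^2$, and put

$$d=\ell^2,\qquad g=\ell^4,\qquad m=\ell^3F,\qquad\text{so that }gF=\ell m.$$

There is one channel, with layers $G_1,\dots,G_\ell$. There are $2g$ pumps, labelled $t=(a,b)$ with $1\le a\le d$ and $1\le b\le2d$. Each pump has its own copy of the first eight groups below, with $n=2(MF+a)$.

| group | number of nodes | in-degree | out-degree |
|---|---|---|---|
| $P$ | $n$ | $a+2$ | $3b-2$ † |
| $J$ | $2F+a$ | $a+1$ | $3b-1$ † |
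| $J'$ | $2F$ | $a+1$ | $3b$ † |
| $A$ | $1$ | $5b-4$ † | $2F+a$ |
| $A'$ | $1$ | $5b-3$ † | $n$ |
| $B_0$ | $1$ | $5b-2$ † | $n$ |
| $B_1$ | $2$ | $5b-1$ † | $n/2$ |
| $Y$ | $a$ | $5b$ † | $n+4F+a$ |
| $G_s$, $s$ odd | $m$ | $6d+s$ † | $\kappa_s$ |
| $G_s$, $s$ even | $m$ | $\kappa_s$ | $6d+s$ † |

Here $\kappa_1=d$, $\kappa_\ell=d+4\ell$, and $\kappa_s=2d$ otherwise. For each link at a port marked † we add a leaf, with degrees $(0,1)$ or $(1,0)$, to serve as its other end. We add $n$ further leaves $(1,0)$ per pump.

Each group is exactly one class. Indeed, the larger of the two degrees is at most $6d$ in the first three rows, exceeds $8d$ in the next five, and equals $6d+s\le7d$ for $G_s$. Within each of the first two families, the marked degree identifies $b$ and the row, and the other degree then identifies $a$. No group has the degrees of a leaf.

Let $\theta\in\{0,1\}$, let $\mathbf x=(x_t)$ have entries in $\{0,\dots,2F\}$, and put $X=\sum_tx_t$. A graph with the above degrees has *type* $(\theta,\mathbf x)$ if its links are as follows.

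- All marked ports are joined to leaves.
- In each pump, $Y$ is joined completely to $P\cup J\cup J'$. The group $B_\theta$ sends all its links to $P$, and $B_{1-\theta}$ sends all its links to leaves.
- In pump $t$, the remaining link counts are
$$\begin{array}{lll}A\to P:\ x_t,&\quad A\to J:\ 2F+a-x_t,&\quad G_1\to J:\ x_t,\\ A'\to P:\ n-x_t,&\quad A'\to J':\ x_t,&\quad G_\ell\to J':\ 2F-x_t.\end{array} \tag{10}$$
- Between $G_s$ and $G_{s+1}$ there are $dm+(-1)^sX$ links, directed from the odd layer to the even one.

These counts agree with the degrees, and are nonnegative since $X\le4\ell m\le\frac45dm$.

Conversely, fix $\theta$ and consider any graph with these degrees that uses only the blocks just listed. The degrees of $Y$ force its blocks to be complete. Define $x_t$ as the number of links $A\to P$. The degree sums of $A,J,P,A',J'$, in this order, then force (10), and those of $G_1,G_2,\dots$ force the channel counts. So the graph has type $(\theta,\mathbf x)$ for some $\mathbf x$.

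### C. Calculation of the number of graphs of each type

In this subsection, constants in $O(\cdot)$ do not depend on $M$, and 'const' denotes terms independent of $\mathbf x$. The number of graphs of type $(\theta,\mathbf x)$ factorises as

$$\mathcal N_\theta(\mathbf x)=\text{const}\times\mathcal C(\mathbf x)\prod_t\mathcal P_\theta(x_t).$$

The constant counts the attachments of leaves. The factor $\mathcal P_\theta$ counts the placements of links from $A,A',B_\theta$ to $P$, two per node of $P$. The factor $\mathcal C$ counts the placements in the other four blocks of (10), for all pumps, together with those between layers.

*The pumps.* The hub $B_0$ reaches all of $P$, so $\mathcal P_0(x)=\binom nx$.

For $\theta=1$, first choose the targets of $A$ and $A'$, in $\binom nx^2$ ways. If $j\le x$ nodes receive both links, then $j$ nodes receive neither, and these must take both nodes of $B_1$. The $n-2j$ nodes with one link are shared equally between the two nodes of $B_1$. This can be done in $\binom{n-2j}{n/2-j}$ ways, a number between $4^{-j}\binom n{n/2}$ and $\binom n{n/2}$.

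We have $(n/x)^x\le\binom nx\le(en/x)^x$, $2\le n/(MF)\le4$ and $x\le2F$. Hence $\log\binom nx=x\log M+O(F)$, and

$$\log\mathcal P_\theta(x)=\text{const}+(1+\theta)\,x\log M+O(F).$$

*The channel.* Apply section II B to the slots counted by $\mathcal C$. The ports of $J,J'$ have degree $1$, those of $A,A'$ have degrees $2F+a-x_t$ and $x_t$, and those of $G_s$ have degree $\kappa_s$.

The block densities form a feasible vector $r$, so (3) with $w=1$ shows that $\mathcal C(\mathbf x)>0$. In particular, every type occurs. The block counts are forced, so by symmetry $r$ is also the marginal vector of the uniform measure on the placements.

We take the $\ell m$ layer ports as dilute with $\delta_v=\frac14$, since their densities are at most $2d/m\le\frac14$. The other ports have total number and total degree $O(gF)$. Thus (3) and (4) give

$$\log\mathcal C(\mathbf x)=\sum_eh(r_e)-m\sum_s\psi(\kappa_s)+O(gF).$$

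A block with $V$ slots and $y$ links contributes $\Phi_V(y)=Vh(y/V)=y\log(V/y)+O(y)$ to the first sum. There are three kinds of block.

- The blocks $A\to J$ and $A'\to J'$ contribute $O(F)$ per pump.
- The blocks $G_1\to J$ and $G_\ell\to J'$ contribute $x_t\log m+(2F-x_t)\log m+O(F)$, which is $\text{const}+O(F)$.
- The layer blocks form $(\ell-1)/2$ pairs, with counts $dm\pm X$. For $dm/5\le y\le2dm$ we have $|\Phi''_{m^2}(y)|=1/[y(1-y/m^2)]=O(1/(dm))$. The linear terms cancel in each pair, leaving $\text{const}+O(\ell X^2/(dm))=\text{const}+O(gF)$.

Collecting terms, there is an absolute constant $C_0$, independent of $M$, such that

$$\big|\log\mathcal N_\theta(\mathbf x)-\text{const}-(1+\theta)X\log M\big|\le C_0\,gF. \tag{11}$$

### D. Choice of the observed network

Fix an entrywise rule. For a set $T$ of exactly $g$ pumps and a value of $\theta$, consider an observed graph $\mathbf c^\star$ of type $(\theta,\mathbf x^\star)$, where $x^\star_t=F$ for $t\in T$ and $x^\star_t=0$ otherwise. Empty blocks stay empty, so the resulting ensemble $\mu$ is confined to types $(\theta,\mathbf x)$ with $x_t=0$ outside $T$.

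Consider the six blocks (10) of a pump $t\in T$, together with the layer blocks. In $\mathbf c^\star$ they are neither empty nor full. Since $\mathbf c^\star$ has nonzero weight, their odds $w=p/(1-p)$ are positive and finite. Their link counts do not depend on $\theta$ or on the other members of $T$, because $X=gF$ in every case. Hence the number

$$\lambda_t=\frac{w_{A\to P}\;w_{G_1\to J}\;w_{A'\to J'}}{w_{A\to J}\;w_{G_\ell\to J'}\;w_{A'\to P}}\ \prod_{s=1}^{\ell-1}w_s^{(-1)^s}$$

is determined by the rule and by $t$ alone. Here $w_s$ denotes the odds between $G_s$ and $G_{s+1}$. All other blocks have fixed link counts under $\mu$, so

$$\mu(\mathbf x)\propto\mathcal N_\theta(\mathbf x)\prod_{t\in T}\lambda_t^{x_t}.$$

As there are $2g$ pumps, at least one of the following choices is available.

1. Take for $T$ a set of $g$ pumps with $\lambda_t\le M^{-3/2}$. Put $\theta=0$ and $\Delta=X$.
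2. Take for $T$ a set of $g$ pumps with $\lambda_t\ge M^{-3/2}$. Put $\theta=1$ and $\Delta=2gF-X$.

In either case, compare $\mathbf x$ with the unique allowed vector that has $\Delta=0$. By (11),

$$\mu(\mathbf x)\le e^{2C_0gF}M^{-\Delta/2}.$$

There are $(2F+1)^g\le e^{2gF}$ allowed vectors. Fixing $M$ with $\log M\ge16C_0+24$, we find

$$\mu(\Delta\ge gF/4)\le e^{-gF},\qquad\langle\Delta\rangle\le gF/2.$$

The observed graph has $\Delta=gF$. So in each of the $\ell-1$ layer blocks the average link count misses its target by at least $gF/2$, and

$$\varepsilon(\mu)\ge\frac{(\ell-1)\,\ell^4F}{4L}. \tag{12}$$

It remains to measure the network. Each pump is incident to $O(dF)$ links. The channel has of order $d\ell m=\ell^6F$ links, and at least that many leaves. Hence

$$L\asymp N\asymp\ell^6F,\qquad K\asymp F,$$

and the right side of (12) is of order $1/\ell\asymp(K/L)^{1/6}$.

Given positive integers with $L_0^{1/4}\le K_0\le L_0$, let $\ell$ be the least odd integer not below $5(L_0/K_0)^{1/6}$, and let $F=200K_0$. Then $4\ell^2\le196(L_0/K_0)^{1/3}\le F$, as required. This proves our lower bound.

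**Result 2.** *There is an absolute constant $c>0$ with the following property. For all positive integers with $L_0^{1/4}\le K_0\le L_0$, there is a degree sequence with $K\asymp K_0$ and $N\asymp L\asymp L_0$ such that, for every entrywise rule, some observed graph with these degrees has*

$$\varepsilon(\mu)\ge c\,(K/L)^{1/6}.$$

## VI. Conclusion

We have shown that the worst-case targeting error of the ensemble of [1] is of order $(K/L)^{1/6}$ for $L^{1/4}\le K\le L$. By (9) it is of smaller order when $K\ll L^{1/4}$, so this range cannot be enlarged.

The simple formula (2) therefore needs no assumption of sparsity or of converging degree statistics: $K/L\to0$ is enough. Its convergence can nevertheless be slow. At the structural cutoff $K\asymp\sqrt N$, with bounded mean degree, the error can be of order $N^{-1/12}$. In the above range (2) is already optimal among entrywise rules, up to a constant factor. A method that respects empty blocks and admits the observed graph can do better only by letting weights depend on several kernel entries, as iterative fitting does.

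We have not determined the exact order of the error for $K\ll L^{1/4}$. Nor have we treated smoothed kernels, or the convergence of the swap process to (1). Nondirected graphs would need a further idea, since both entropy estimates use the bipartite structure of the ports.

## Appendix: Derivation of the two entropy estimates

### 1. Sums of independent binary variables

Let $S$ be a sum of independent binary variables with means $b_e$. Write $\bar S$ for its mean and $\sigma^2$ for its variance. For integers $j\ge0$ we use three bounds:

$$\Pr(S=j)\ge\max\Big\{e^{-\psi(j)},\ \frac1{6\sqrt{1+\sigma^2}}\Big\}\qquad\text{if }\bar S=j, \tag{A1}$$

$$\Pr(S=j)\le\frac{e^{-\psi(j)}}{1-\max_eb_e}, \tag{A2}$$

$$\Pr(S=j)\le\frac4{\sqrt{1+2\sigma^2+|j-\bar S|}}. \tag{A3}$$

For (A1), Hoeffding [13, Theorem 5] shows that, at a given number of variables and integer mean $j$, the probability of $S=j$ is smallest in the binomial case. Padding with zero variables and taking the Poisson limit gives the first bound. An integer mean is also a mode [14]. By Chebyshev's inequality, at most $4\sigma+1$ values together carry probability at least $\frac34$, which gives the second bound.

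For (A2), Theorem 1 of [15] bounds $\Pr(S=j)$ by $(1-\max_eb_e)^{-1}e^{-\bar S}\bar S^j/j!$. The Poisson factor is largest at $\bar S=j$.

For (A3), the characteristic function of $S$ has modulus at most $e^{-2\sigma^2\omega^2/\pi^2}$ for $|\omega|\le\pi$. Fourier inversion gives

$$\Pr(S=j)\le\min\big\{1,\sqrt{\pi/(8\sigma^2)}\big\}\le2/\sqrt{1+\sigma^2}.$$

This implies (A3) when $|j-\bar S|\le1+\sigma^2$. Otherwise Chebyshev's inequality gives $\Pr(S=j)\le1/|j-\bar S|$, which again suffices.

### 2. The lower estimate (3)

This part follows the stable polynomial approach of [10,16,17]. A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Let $f,f'$ be multilinear stable polynomials with nonnegative coefficients $f_{\mathbf c},f'_{\mathbf c}$. Theorem 1.1 of [16] states that, for $0<r_e\le1$,

$$\sum_{\mathbf c}f_{\mathbf c}f'_{\mathbf c}\ge e^{-\sum_eh(r_e)}\,\inf_{y>0}\frac{f(y)}{y^r}\,\inf_{z>0}\frac{f'(z)}{z^r}, \tag{A4}$$

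where $y^r=\prod_ey_e^{r_e}$.

Delete the slots with $r_e=0$, which can only decrease the left side of (3). Let $E_v$ be the elementary symmetric polynomial of degree $k_v$ in the variables of the slots at $v$. It is stable. Take $f(y)=\prod_{v\ \rm in}E_v(wy)$ and $f'(z)=\prod_{v\ \rm out}E_v(z)$. The left side of (A4) is then the sum in (3). Its right side is

$$w^r\,e^{-\sum_eh(r_e)}\prod_v\inf_{z>0}\frac{E_v(z)}{\prod_{e\ni v}z_e^{r_e}}.$$

If $k_v$ is zero or equals the number of slots at $v$, the last ratio is $1$ and $\sum_{e\ni v}h(r_e)=0$. Otherwise we may rescale $z$, without changing the ratio, so that the numbers $b_e=z_e/(1+z_e)$ sum to $k_v$. The logarithm of the ratio is then

$$\sum_{e\ni v}h(r_e)+D_v(r\|b)+\log\Pr(S=k_v).$$

By (A1), the last two terms total at least $-\psi(k_v)$. By (A1) and (5), they also total at least

$$D_v(r\|b)-\tfrac12\sqrt{D_v(r\|b)}-\chi_v(r)-\log6\ \ge\ -\chi_v(r)-2.$$

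Each slot belongs to two ports, so multiplication over $v$ gives (3).

### 3. The upper estimate (4)

We reveal the graph in a random order, a method due to Radhakrishnan [18] and combined with link marginals in [19,20]. Here the ports of both sides are ordered together, which keeps the loss at a dilute port independent of its degree. Slots with $q_e=0$ and ports with $k_v=0$ may be deleted.

Draw $\mathbf c$ from $\nu$, and give the ports independent uniform labels $u_v\in(0,1)$. Visit the ports in decreasing order of label. At $v$, reveal the set $U_v$ of slots leading to ports with smaller labels.

Let $R_v(u)$ be the number of neighbours of $v$ in $\mathbf c$ with label at most $u$. Put $\rho_v(u)=R_v(u)/(k_vu)$ for dilute $v$, and $\rho_v(u)=1$ otherwise. For a slot $e=\{v,v'\}$ define

$$u_e=\max\{u_v,u_{v'}\},\qquad y_e=\rho_v(u_e)\rho_{v'}(u_e),\qquad\tau_e=\sqrt{q_e},\qquad b_e=\frac{q_ey_e}{1+\tau_e(y_e-1)}\le\tau_e.$$

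When $v$ is visited, the labels and the slots already revealed determine $b_e$ for all $e\in U_v$. They also determine the number $R_v(u_v)$ of links in $U_v$. We predict the contents of $U_v$ by independent variables with means $b_e$, conditioned on having this sum. Let $\Pi_v$ be the probability of that condition. The chain rule and Gibbs' inequality give

$$H(\nu)\le\sum_e\mathbb E\big[-c_e\log b_e-(1-c_e)\log(1-b_e)\big]+\sum_v\mathbb E\log\Pi_v. \tag{A5}$$

*Slot terms.* Slots with $q_e=1$ have $b_e=1$ and contribute zero. For the others we drop the suffix $e$ from $q,\tau,y,b,u$. The variable $u$ has density $2u$. Given $\mathbf c$, $u_v$ and $u_{v'}$, the counts $R_v(u)$ and $R_{v'}(u)$ are independent, because they depend on labels from opposite sides. They are distributed as $c_e+\mathrm{Bin}(k_v-c_e,u)$ and $c_e+\mathrm{Bin}(k_{v'}-c_e,u)$.

Given $c_e=0$, the mean of $y$ is therefore $1$. The function

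$$-\log(1-b)=\log\Big(1-\frac\tau{1+\tau y}\Big)-\log(1-\tau)$$

is concave in $y$, so its conditional mean is at most $-\log(1-q)$.

Given $c_e=1$, we use

$$-\log b=-\log q-\log y+\log[1+\tau(y-1)].$$

Let $a=1/k_v$ if $v$ is dilute and $a=0$ otherwise, and define $a'$ likewise for $v'$. Given also $u$, the mean of $y$ is at most $(1+a/u)(1+a'/u)$. We apply Jensen's inequality and the bound $\log(1+x+x')\le x+\frac54x'^{4/5}$. The mean of $\log[1+\tau(y-1)]$ is then at most

$$\int_0^12u\Big[\frac{\tau(a+a')}u+\frac54\Big(\frac{\tau aa'}{u^2}\Big)^{4/5}\Big]du=2\tau(a+a')+\tfrac{25}4(\tau aa')^{4/5}\le6q^{2/5}(a+a').$$

Still given $c_e=1$, integration over $u$ shows that $R_v(u)=j$ with probability $2j/[k(k+1)]$, for $1\le j\le k=k_v$. Also $\mathbb E\log u=-\frac12$. At a dilute port the mean of $\log\rho_v(u)$ is thus $\gamma(k)/k$, where

$$\gamma(k)=\frac2{k+1}\sum_{j=1}^kj\log j-k\log k+\frac k2.$$

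Since $\sum_{e\ni v}q_e=k_v$, the first sum in (A5) is at most

$$\sum_eh(q_e)-\sum_{v\in\mathcal D}\big[\gamma(k_v)-6\delta_v^{2/5}\big]. \tag{A6}$$

*Dilute ports.* Here $b_e\le\sqrt{\delta_v}\le\frac12$, so (A2) gives $\log\Pi_v\le-\psi(R_v(u_v))+2\sqrt{\delta_v}$. The count $R_v(u_v)$ is uniform on $\{0,\dots,k\}$, with $k=k_v$. From $\sum_{j=0}^k\log j!=\sum_{j=1}^k(k+1-j)\log j$ we get

$$\frac1{k+1}\sum_{j=0}^k\psi(j)=\log k!-\frac2{k+1}\sum_{j=1}^kj\log j+\frac k2=\psi(k)-\gamma(k).$$

Hence

$$\mathbb E\log\Pi_v\le\gamma(k_v)-\psi(k_v)+2\delta_v^{2/5}. \tag{A7}$$

*Other ports.* For $e\ni v$, put $\xi_e=c_e$ if $q_e\le\frac14$, and $\xi_e=c_e-q_e+2q_e(1-q_e)$ otherwise. In the first case $b_e\le\frac12$. In the second neither end of $e$ is dilute, so $b_e=q_e$. In both cases

$$\xi_e\le c_e-b_e+2b_e(1-b_e).$$

With $\Xi=\sum_{e\in U_v}\xi_e$ and $\Xi_+=\max\{\Xi,0\}$, bound (A3) therefore gives $\Pi_v\le4/\sqrt{1+\Xi_+}$.

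By the degree constraint, the total

$$\zeta=\sum_{e\ni v}\xi_e=\sum_{e\ni v:\ q_e\le1/4}q_e+2\sum_{e\ni v:\ q_e>1/4}q_e(1-q_e)$$

does not depend on $\mathbf c$. It obeys $\frac12\log(1+\zeta)\ge\chi_v(q)$ and $\sum_{e\ni v}\mathbb E\,\xi_e^2\le\zeta$.

Given $u_v=u$, each slot at $v$ lies in $U_v$ independently with probability $u$. So $\Xi$ has mean $u\zeta$ and variance at most $u\zeta$. For $\zeta>0$, Chebyshev's inequality gives

$$\mathbb E\big[\log(1+\Xi_+)\,\big|\,u\big]\ge\Big(1-\frac4{u\zeta}\Big)\log\Big(1+\frac{u\zeta}2\Big)\ge\log(1+\zeta)+\log\frac u2-2.$$

Integration over $u$ yields

$$\mathbb E\log\Pi_v\le-\chi_v(q)+\log4+\tfrac12(3+\log2)\le4-\chi_v(q). \tag{A8}$$

This also holds when $\zeta=0$, since then $\chi_v(q)=0$ and $\Pi_v\le1$.

Upon inserting (A6), (A7) and (A8) into (A5), the terms $\gamma(k_v)$ cancel and we obtain (4).
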